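# Discretization Gap and Query Complexity of Architecture Search in Deep Residual Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural architecture search chooses one of $K$ operations for each of $L$ layers, and judges the choice by its validation loss after training. Practical methods either optimize a continuous relaxation or predict scores from a few trained networks, and neither shortcut is well understood. This paper analyzes both for residual networks with analytic operations, $1/L$ scaling and a fixed number of training steps. First, we show that the relaxation used by DARTS can have a constant discretization gap at every depth, which no rounding of the trained supernet removes. If the gradient of each operation is divided by its mixture weight, the gap after retraining from scratch becomes $O(1/L)$, even at width one, and this rate is sharp. Second, we show that the scores of $\exp(O(\log(1/\epsilon)/\log\log(1/\epsilon)))$ architectures, chosen without looking at the task, determine all $K^L$ scores to within $\epsilon$. For deterministic search, this is optimal up to the constant in the exponent. Both upper bounds follow from a stability estimate for training networks whose layers carry complex weights.

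## 1 Introduction

Neural architecture search (NAS) treats the design of a network as an optimization problem [26]. A basic instance fixes a residual backbone and chooses an operation for each layer. Examples include the order of attention and feed-forward sublayers in a Transformer [21] and the placement of full and linear attention in a hybrid model [4]. There are $K^L$ candidates, and evaluating one requires training it.

Two shortcuts make the search affordable. Differentiable search, introduced by DARTS [17], trains a *supernet* in which each layer is a mixture of all operations. It then rounds the mixture and retrains. Predictor-based search trains a few candidates and extrapolates to the rest [12, 14]. The first shortcut can fail badly: rounding may destroy the performance of the supernet [24, 25], and a design found at one depth may be poor at another [5]. These failures are called the *discretization gap* and the *depth gap*. Guarantees for the second shortcut assume that the score is a simple function of the architecture [12].

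Existing theory covers parts of the picture. With frozen weights, a mixture of vector fields can be rounded with error $O(1/L)$ [22]. With trained weights, a wide and deep Transformer that strictly alternates two sublayers follows the dynamics of their average [10]. To our knowledge, two questions remain open. Does the relaxed search problem represent the discrete one once retraining is taken into account? And how many architectures must be trained to find a nearly optimal one?

### 1.1 Our contribution

We answer both questions for residual networks trained for a fixed number of steps in the feature-learning scaling.

i. **Discretization gap.** We identify a relaxation for which every mixture can be rounded, to any depth $L'$, while changing the score after retraining by $O(1/L+K/L')$ (Theorem 3.1). It differs from the DARTS relaxation by one factor in the weight gradients. Without that factor, no rule that reads the optimal supernet can guarantee a good architecture (Theorem 3.2).

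ii. **Query complexity.** Put $m_\epsilon=\log(1/\epsilon)/\log\log(1/\epsilon)$. The scores of $K^{(2+o(1))m_\epsilon}=\epsilon^{-o(1)}$ fixed architectures predict every score to within $\epsilon$, at any depth and width (Theorem 4.1). Deterministic search needs $\max\{\sqrt2,K-1\}^{(1-o(1))m_\epsilon}$ queries (Theorem 4.2).

iii. **Total cost.** An $\epsilon$-optimal architecture of arbitrarily large depth can be found by training $\epsilon^{-2-o(1)}$ units in total. The exponent 2 is optimal (Corollary 4.1).

The analysis does not linearize the network or assume that training converges. It covers softmax attention, momentum and Adam.

**Additional related works.** Appendix B compares our results with earlier work and credits the techniques we use.

**Notations.** We write $[n]=\{1,\dots,n\}$, $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the total variation norm of a complex measure. The probability simplex in $\mathbb R^K$ is $\Delta$, and we identify $k\in[K]$ with its $k$-th vertex. For words $a,w$ over $[K]$, $\binom aw$ counts the occurrences of $w$ as a subsequence of $a$, not necessarily contiguous. The length of $w$ is $|w|$.

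## 2 Search space

### 2.1 Data setting

A state $x\in\mathbb R^D$ stacks all tokens of a mini-batch. Training step $t\in\{0,\dots,T-1\}$ has an input $\xi_t\in\mathbb R^D$ and a loss $\ell_t:\mathbb R^D\to\mathbb R$, which includes the labels and a fixed read-out. The pair $(\xi_T,\ell_T)$ is used for validation.

### 2.2 Model

There are $K\ge2$ operations $f_k(x,\theta)\in\mathbb R^D$, with initialization laws $\rho_k$. An *architecture* is a word $a\in[K]^L$. Its network of width $M\ge1$ is

$$x_l=x_{l-1}+\frac1{LM}\sum_{j=1}^M f_{a_l}(x_{l-1},\theta_{l,j}),\qquad l\in[L]. \tag{2.1}$$

Each summand is a *unit*, such as a head or a neuron. The initial weights $\theta^0_{l,j}\sim\rho_{a_l}$ are independent.

### 2.3 Training

At step $t$ we set $x_0=\xi_t$. Each unit computes $g^t=LM\,\nabla_\theta\ell_t(x_L)$ and is updated by

$$\theta^{t+1}=U_t(\theta^0,g^0,\dots,g^t). \tag{2.2}$$

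For example, SGD has $U_t=\theta^0-\eta\sum_{s\le t}g^s$. The *score* $J(a)$ is the validation loss $\ell_T(x_L)$ at weights $\theta^T$ and input $\xi_T$, averaged over the initialization. A *task* is a collection $(f_k,\rho_k,\xi_t,\ell_t,U_t)$.

## 3 The discretization gap

### 3.1 Assumptions

**Assumption 1 (Analyticity).** The maps $f_k,\ell_t,U_t$ are real analytic, and each $\rho_k$ has compact support.

**Assumption 2 (Growth).** For every $R$ there is $C_R$ such that $|f_k(x,\theta)|\le C_R(1+|x|)$ whenever $|\theta|\le R$.

**Remark.** Appendix F verifies these assumptions for standard layers. They imply that the task is *$\Lambda$-regular* for some finite $\Lambda$ (Definition C.1 and Lemma C.1). Throughout, $C$ and $c$ denote positive constants that depend only on $\Lambda$ and $T$. In particular, they do not depend on the depth, the width or the architecture.

### 3.2 Two relaxations

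For $\alpha\in\Delta^L$, the supernet is

$$x_l=x_{l-1}+\frac1{LM}\sum_{k=1}^K\alpha_{l,k}\sum_{j=1}^M f_k(x_{l-1},\theta_{l,k,j}),$$

with independent initial weights $\theta^0_{l,k,j}\sim\rho_k$. If $p_l$ is the gradient of the loss with respect to $x_l$, then

$$LM\,\nabla_{\theta_{l,k,j}}\ell_t=\alpha_{l,k}\,g,\qquad g=\partial_\theta f_k(x_{l-1},\theta_{l,k,j})^\top p_l .$$

DARTS passes $\alpha_{l,k}\,g$ to the optimizer. We call the resulting score $J_{\rm plain}(\alpha)$. The *rescaled* relaxation passes $g$, and we call its score $J(\alpha)$. Both equal $J(a)$ when $\alpha=a$ is an architecture.

To compare mixtures of different depths, let $A_\alpha:[0,1]\to\mathbb R^K$ interpolate the values $A_\alpha(l/L)=L^{-1}\sum_{i\le l}\alpha_i$ linearly. Define

$$\operatorname{dist}(\alpha,\alpha')=\sup_{s\in[0,1]}|A_\alpha(s)-A_{\alpha'}(s)|_1 .$$

The *sum-up rounding* [22] of $\alpha$ to depth $L'$ selects, for $l=1,\dots,L'$,

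$$a_l\in\arg\max_k\Big(L'A_\alpha(l/L')_k-\#\{i<l:a_i=k\}\Big). \tag{3.1}$$

### 3.3 Rounding with retraining

**Theorem 3.1 (The rescaled relaxation is tight).** *Under Assumptions 1 and 2, the following hold.*

*i. For $\alpha\in\Delta^L$ and $\alpha'\in\Delta^{L'}$, at any two widths,*
$$|J(\alpha)-J(\alpha')|\le C\big(\operatorname{dist}(\alpha,\alpha')+1/L+1/L'\big).$$

*ii. The sum-up rounding $a$ of $\alpha$ to depth $L'$ satisfies*
$$\operatorname{dist}(a,\alpha)\le 2K/L',\qquad |J(a)-J(\alpha)|\le C(1/L+K/L').$$
*In particular, $0\le\min_{[K]^L}J-\min_{\Delta^L}J\le CK/L$.*

*iii. There is a task with $K=2$ for which this last difference is at least $1/(2L)$ for every $L$.*

The rounded architecture is trained from a fresh initialization and inherits no weights. Part ii also controls the depth gap, since one may search at a small depth and stretch the result. It preserves the fraction of layers given to each operation up to $2K/L'$, and therefore approximately preserves additive budgets such as latency.

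The factor that separates the two relaxations cannot be dropped.

**Theorem 3.2 (The plain relaxation cannot be rounded).** *There are two tasks satisfying Assumptions 1 and 2, differing only in their strongly convex quadratic validation losses, such that for every $L$ and $M$:*

*i. In both tasks $J_{\rm plain}$ has the same unique minimizer, with value $0$, while every architecture has score at least $11/24$.*

*ii. Every distribution over architectures has expected score at least $\min_aJ(a)+1/2$ in one of the two tasks.*

The optimal mixture and the trained supernet are identical in the two tasks. Hence every selection rule that reads only these objects fails on one of them, even if it is randomized.

The cause is simple. An operation with mixture weight $\alpha$ learns at speed $\alpha$ and enters the output with weight $\alpha$, so its first-order effect is $\alpha^2$. In an architecture that uses it in a fraction $\alpha$ of the layers, its effect is $\alpha$.

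**Remark.** The rescaled relaxation is essentially the only one that satisfies Theorem 3.1(i). Architectures are $2K/L$-dense for $\operatorname{dist}$, so any other extension of the score with that property is within $O(K/L)$ of $J$. The rounding rule also matters: the usual layerwise $\arg\max$ can have a constant gap even for $J$ (Appendix D.2).

## 4 Query complexity of architecture search

Theorem 3.1 reduces the search to depth $O(K/\epsilon)$, which still leaves exponentially many candidates in $1/\epsilon$. We now show that a subpolynomial number suffices. In this section $K,\Lambda,T$ are fixed. All $o(\cdot)$ terms are uniform in $L$, $M$ and the task.

### 4.1 A task-independent design

**Theorem 4.1 (Few scores determine all scores).** *For every $m$ and $L$ there are $d\le K^{m+o(m)}$ architectures $a^1,\dots,a^d\in[K]^L$ and functions $\beta_i:[K]^L\to[-1,1]$, depending only on $K,L,m$, with the following property. For every $\Lambda$-regular task and every width,*

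$$\max_{a\in[K]^L}\Big|J(a)-\sum_{i=1}^d\beta_i(a)J(a^i)\Big|\le m^{-(1/2-o(1))m}\qquad(m\to\infty).$$

*In particular, $d\le K^{(2+o(1))m_\epsilon}$ architectures suffice for error $\epsilon$.*

Scores are expectations and have to be estimated from training runs. The next result accounts for this. We measure cost by the number of units trained, so one run of (2.1) costs $LM$.

**Corollary 4.1 (Total cost of search).** *Let $\gamma\in(0,1/4]$. There is a depth $L_1=O(1/\epsilon)$ and a procedure that trains only width-one networks of depth $L_1$, at total cost $\epsilon^{-2-o(1)}\log(1/\gamma)$. With probability at least $1-\gamma$, it returns for every $L\ge L_1$ an architecture that is $\epsilon$-optimal in $[K]^L$ at every width.*

*Conversely, for $\Lambda\ge4$, any procedure that accesses the task only through training runs needs a budget of $\Omega(\epsilon^{-2})$ for this guarantee.*

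### 4.2 Lower bound

**Theorem 4.2.** *Let $\Lambda\ge4$ and $L\ge\log(1/\epsilon)$. Suppose a deterministic algorithm adaptively queries exact scores of architectures in $[K]^L$, and returns an $\epsilon$-optimal one for every $\Lambda$-regular task. Then it makes at least*

$$\max\{\sqrt2,K-1\}^{(1-o(1))m_\epsilon}$$

*queries on some task.*

Neither theorem restricts the state dimension. Together they show that the deterministic query complexity of the class of $\Lambda$-regular tasks is

$$\exp\Big(\Theta\Big(\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}\Big)\Big).$$

## 5 Proof ideas of main theorems

**Idea for Theorem 3.1.** We regard a layer as a measure on pairs of an operation and an initial weight. Training then consists of $2T+1$ forward and backward passes. Each pass adds, at each layer, an integral against that layer's measure. With rescaled gradients, the integrand is a fixed function of the passes and does not involve the mixture weights. Summation by parts then shows that only cumulative sums of the measures matter. Replacing one random unit by its law changes the expected score only at second order, which removes any need for large width.

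**Idea for Theorem 4.1.** Expanding the score in the residual multiplier produces subsequence counts $\binom aw$. This is not enough: there are $K^m$ words of length $m$, and analyticity alone gives only a slow geometric decay of the error.

We obtain faster decay as follows. Cut the network into $B$ blocks and multiply every layer by a complex number $\lambda$. After each block, insert one layer that cancels this change to first order. The remaining effect is of order $|\lambda|^2/B$, so the score stays bounded for $|\lambda|\lesssim\sqrt B$. Taking $B$ close to $m$ gives error about $m^{-m/2}$ with only $K^{m+o(m)}$ features. This is small enough to survive interpolation from the design.

## 6 Conclusion

In deep residual networks, differentiable search has a vanishing discretization gap once its gradients are rescaled and its mixture is rounded cumulatively. The entire table of scores is also determined by subpolynomially many entries.

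The results have several limits. The constants grow quickly with $T$, and we do not treat training to convergence. Analyticity excludes ReLU, and the search space is a chain of layers with $1/L$ scaling. Section 4 counts training cost only: computing the design and minimizing the predictor by enumeration needs no training and is independent of the target depth, but is not efficient in $1/\epsilon$. The exact constant in the exponent, and the lower bound for randomized algorithms with exact scores, remain open.

## A Overview of Appendix

Appendix B discusses related work. Appendix C introduces weighted networks and proves the stability lemma. Appendices D and E prove the results of Sections 3 and 4. Appendix F checks the assumptions.

## B Additional related work

**Theory of architecture search.** Li et al. [16] prove convergence to stationary points of a relaxed objective. Oymak et al. [19] bound the generalization error of selecting a continuous architecture on validation data. Neither result compares a mixture with a retrained discrete network. The rounding bound in [7] assumes Euclidean Lipschitz continuity, and is informative when the mixture is already close to a vertex. Hazan et al. [12] give search guarantees assuming that the objective is close to a sparse low-degree polynomial. Theorem 4.1 derives a low-dimensional structure from the training dynamics. Uneven training of operations in a supernet has been observed empirically [13], and transport distances between architectures were used to build kernels in [14].

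**Limits of deep residual networks.** Mean-field limits in depth and width were studied in [18]. Gao et al. [10] compare gradient flow for two strictly alternating sublayers with the flow for their average, with error $O(1/L+\sqrt{\log L/M})$. Assumption 2 is a version of their growth condition. Chizat [6] obtains error $O(1/L+1/\sqrt{LM})$ for identically distributed blocks, which shows that width one suffices; see also [11]. These works approximate a given architecture by its limit, whereas we need estimates that hold uniformly over all words and mixtures.

**Techniques.** Sum-up rounding and its analysis by summation by parts come from mixed-integer optimal control [22]. Related $1/L$ approximation laws for schedules of fixed residual operations appear in [20]. The subsequence expansion is a discrete Chen–Fliess series [9], related to the path expansion of [23]. The block estimate in Lemma C.2 is in the style of Euler estimates for rough paths [8]. We also use Lindeberg replacement [3], continuation by a change of variable as in Barvinok's interpolation method [2], and barycentric spanners [1]. The amplification of model error by such designs is studied in [15].

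## C Proof setup

### C.1 Weighted networks

Let $\mathcal U=\{(k,\theta^0):k\in[K],\ \theta^0\in\operatorname{supp}\rho_k\}$. A *weighted network* is a sequence $\nu=(\nu_1,\dots,\nu_n)$ of complex measures on $\mathcal U$. It is *admissible* if the measures are nonnegative with total mass at most one.

For $u=(k,\theta^0)$, set $\theta_l^0(u)=\theta^0$ and define training by

$$\begin{aligned}
x^t_0&=\xi_t, & x^t_l&=x^t_{l-1}+\int f_k(x^t_{l-1},\theta^t_l(u))\,\nu_l(du),\\
p^t_n&=\nabla\ell_t(x^t_n), & p^t_{l-1}&=p^t_l+\int\partial_xf_k(x^t_{l-1},\theta^t_l(u))^\top p^t_l\,\nu_l(du).
\end{aligned}$$

The weights $\theta^t_l(u)$ follow (2.2) with $g^t=\partial_\theta f_k(x^t_{l-1},\theta^t_l(u))^\top p^t_l$. Put $F(\nu)=\ell_T(x^T_n)$. A layer with zero measure can be deleted without changing $F$. By construction,

$$J(\alpha)=\mathbb E\,F(\hat\nu^\alpha),\qquad \hat\nu^\alpha_l=\frac1{LM}\sum_{k,j}\alpha_{l,k}\,\delta_{(k,\theta^0_{l,k,j})}.$$

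We also write $\nu^\alpha_l=\mathbb E\,\hat\nu^\alpha_l=L^{-1}\sum_k\alpha_{l,k}\,\delta_k\otimes\rho_k$.

Number the passes $x^0,p^0,x^1,\dots,x^T$ by $i=0,\dots,2T$. Collect the values with which they enter layer $l$ into

$$Y_l=(x^0_{l-1},\,p^0_l,\,x^1_{l-1},\,\dots,\,x^T_{l-1}).$$

We measure such vectors by the largest Euclidean norm of a component. After eliminating the weights, the increment of pass $i$ across layer $l$ is

$$\int V_i(u,Y_l)\,\nu_l(du). \tag{C.1}$$

The function $V_i$ is real analytic in $(\theta^0,Y)$ and involves only components $0,\dots,i$ of $Y$. It does not depend on $l$ or $\nu$.

**Definition C.1.** Let $\Lambda\ge1$. A task is *$\Lambda$-regular* if there is a closed ball $\mathcal B\subset\mathbb R^D$ with two properties.

i. All passes of all admissible networks stay in $\mathcal B$.

ii. Let $\Omega\subset\mathbb C^D$ be the open $1/\Lambda$-neighborhood of $\mathcal B$. The maps $\ell_t,\nabla\ell_t$ extend holomorphically to $\Omega$, and the maps $V_i(u,\cdot)$ extend holomorphically to $\Omega^{2T+1}$, continuously in $u$. These extensions are bounded by $\Lambda$ and are $\Lambda$-Lipschitz.

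We use these extensions to define $F$ for complex networks whose passes stay in $\Omega$. Thus $|F|\le\Lambda$ whenever it is defined.

### C.2 Useful technical lemmas

**Lemma C.1.** *Under Assumptions 1 and 2, the task is $\Lambda$-regular for some $\Lambda$.*

*Proof.* We bound the passes in order, uniformly over admissible networks. If the passes before $x^t$ are bounded, then so are the weights $\theta^t_l(u)$, by continuity. Assumption 2 gives
$$1+|x^t_l|\le(1+C_R\|\nu_l\|)(1+|x^t_{l-1}|),$$
so $x^t$ is bounded. The recursion for $p^t$ is then linear with bounded coefficients and bounded starting value, so $p^t$ is bounded too. This proves property i. A real analytic map extends holomorphically to a neighborhood of any compact convex real set. Shrinking the neighborhood and increasing $\Lambda$ gives property ii. ∎

**Lemma C.2 (Stability).** *There is $\delta=\delta(\Lambda,T)\in(0,1]$ with the following property. Let $\nu^\circ$ be admissible with $B$ layers. Let $\nu$ be a complex network divided into consecutive blocks $I_1,\dots,I_B$, and put*

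$$\bar\nu_b=\sum_{l\in I_b}\nu_l,\qquad \tau_b=\sum_{l\in I_b}\|\nu_l\|,\qquad \kappa=\max_b\Big\|\sum_{b'\le b}(\bar\nu_{b'}-\nu^\circ_{b'})\Big\|+\sum_b\tau_b^2 .$$

*If $\sum_b\|\bar\nu_b\|\le2$ and $\kappa\le\delta$, then the passes of $\nu$ stay in $\Omega$ and $|F(\nu)-F(\nu^\circ)|\le C\kappa$.*

The total variation $\sum_b\tau_b$ is allowed to be large. This is essential for Theorem 4.1.

*Proof.* Set $C_{-1}=0$ and $C_i=e^{2\Lambda}(3\Lambda C_{i-1}+7\Lambda^2)$. Choose $\delta$ so that $C_{2T}\delta+\Lambda\sqrt\delta<1/\Lambda$. We prove two claims about pass $i$, by induction on $i$ and then along the direction of the pass.

(a) At block boundaries, it differs from the pass of $\nu^\circ$ by at most $C_i\kappa$.

(b) Inside block $b$, it stays within $\Lambda\tau_b$ of the value with which it entered the block.

**Step I: Cross one block.** Suppose (a) holds on entering block $b$. Since $\tau_b\le\sqrt\delta$, any value satisfying (b) lies in $\Omega$. Hence (C.1) is defined at each successive layer of the block and has norm at most $\Lambda\|\nu_l\|$. This proves (b).

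Let $Z_b$ collect the values with which passes $0,\dots,i$ enter block $b$, and let $Z_b^\circ$ be the same for $\nu^\circ$. By (b) and the Lipschitz bound, the increment across the block is
$$\int V_i(u,Z_b)\,\bar\nu_b(du)+r_b,\qquad |r_b|\le\Lambda^2\tau_b^2 .$$

**Step II: Sum over blocks.** Let $S$ be the interval of blocks crossed so far. The current error equals the starting error plus

$$\sum_{b\in S}\int\big[V_i(u,Z_b)-V_i(u,Z_b^\circ)\big]d\bar\nu_b+\sum_{b\in S}\int V_i(u,Z_b^\circ)\,d(\bar\nu_b-\nu^\circ_b)+\sum_{b\in S}r_b .$$

The starting error is zero for a forward pass and at most $\Lambda C_{i-1}\kappa$ for a backward pass. If $e_b$ is the error of pass $i$ on entering block $b$, the first sum is at most
$$2\Lambda C_{i-1}\kappa+\Lambda\sum_{b\in S}\|\bar\nu_b\|e_b .$$
The third sum is at most $\Lambda^2\kappa$.

For the second sum, note that the sum of $\bar\nu_b-\nu_b^\circ$ over any interval has norm at most $2\kappa$. Also
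$$|Z^\circ_{b+1}-Z^\circ_b|\le\Lambda(\|\nu_b^\circ\|+\|\nu^\circ_{b+1}\|),$$
so $\sum_b\sup_u|V_i(u,Z^\circ_{b+1})-V_i(u,Z^\circ_b)|\le2\Lambda^2$. Summation by parts bounds the second sum by $2\kappa(\Lambda+2\Lambda^2)\le6\Lambda^2\kappa$.

The current error is therefore at most
$$(3\Lambda C_{i-1}+7\Lambda^2)\kappa+\Lambda\sum_{b\in S}\|\bar\nu_b\|e_b .$$
Since $\sum_b\|\bar\nu_b\|\le2$, the discrete Grönwall inequality gives (a). Applying $\ell_T$ to the last pass finishes the proof. ∎

Suppose $\nu$ depends affinely on finitely many complex variables, and the hypothesis of Lemma C.2 holds at every point of an open set. The reference $\nu^\circ$ may vary with the point. Then $F(\nu)$ is holomorphic on that set, because it is a finite composition of holomorphic maps.

**Lemma C.3 (Random initialization).** *Let $L\ge L_0:=32/\delta$ and $\alpha\in\Delta^L$. Then*
$$|J(\alpha)-F(\nu^\alpha)|\le C/(LM).$$
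*The average of $N$ independent copies of $F(\hat\nu^\alpha)$ differs from $J(\alpha)$ by more than $s$ with probability at most $2\exp(-cNLMs^2)$.*

*Proof.* Let $\nu$ be admissible with $L$ layers of mass $1/L$, and let $\|\mu\|\le2$. Let $\phi(z)$ be the value of $F$ after adding $z\mu$ to one layer. Apply Lemma C.2 with singleton blocks and reference $\nu$. For $|z|<\delta/16$,
$$\kappa\le2|z|+1/L+4|z|/L+4|z|^2\le\delta .$$
So $\phi$ is holomorphic and bounded by $\Lambda$ on this disc. For $0\le h\le1/L$, Cauchy's estimates give

$$|\phi(h)-\phi(0)|\le Ch,\qquad|\phi(h)-\phi(0)-h\phi'(0)|\le Ch^2. \tag{C.2}$$

By the chain rule and (C.1), $\phi'(0)=\int\chi\,d\mu$ for a bounded function $\chi$ that depends only on $\nu$ and the layer.

Pass from $\nu^\alpha$ to $\hat\nu^\alpha$ one unit at a time. The step for unit $(l,k,j)$ has
$$h=\alpha_{l,k}/(LM),\qquad \mu=\delta_{(k,\theta^0_{l,k,j})}-\delta_k\otimes\rho_k .$$
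This $\mu$ has mean zero and is independent of the current network, so $\mathbb E\,\phi'(0)=0$. The sum of $h^2$ over all units is at most $1/(LM)$, which proves the first claim.

By (C.2), resampling one unit changes $F$ by at most $Ch$. The bounded differences inequality gives the second claim. ∎

## D Proofs of main results in Section 3

### D.1 Proof of Theorem 3.1

**Step I: Continuity.** Assume $L\le L'$. Since $|J|\le\Lambda$, we may also assume $L\ge L_0$ and $\operatorname{dist}(\alpha,\alpha')+3/L\le\delta$.

Apply Lemma C.2 with $\nu^\circ=\nu^\alpha$ and $\nu=\nu^{\alpha'}$. Block $b$ consists of the layers $l$ with $l/L'\in((b-1)/L,b/L]$. Then $\tau_b\le2/L$ and $\sum_b\tau_b=1$. The first $b$ blocks end within $1/L'$ of relative depth $b/L$. Hence
$$\kappa\le\operatorname{dist}(\alpha,\alpha')+3/L .$$
Lemmas C.2 and C.3 prove part i.

**Step II: Rounding.** Call the quantities maximized in (3.1) deficits. They sum to one before the choice at layer $l$, so the chosen deficit is positive. A deficit decreases only when it is chosen, and then by one. After each choice, the deficits therefore exceed $-1$ and sum to zero. Their $\ell_1$ norm is at most $2(K-1)$.

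Thus $|A_a-A_\alpha|_1\le2(K-1)/L'$ on the grid $\{l/L'\}$. Both profiles are $1$-Lipschitz in $\ell_1$, so $\operatorname{dist}(a,\alpha)\le2K/L'$. Part ii now follows from part i.

**Step III: Sharpness.** Take $f_1(x)=(x^{(1)},-x^{(2)})$ and $f_2=-f_1$ on $\mathbb R^2$, with no parameters. Let $\xi_T=(1,1)$ and $\ell_T(x)=1-x^{(1)}x^{(2)}$. Then
$$J(\alpha)=1-\prod_{l=1}^L\big(1-(\alpha_{l,1}-\alpha_{l,2})^2/L^2\big).$$
The uniform mixture has score zero. Every architecture has score $1-(1-L^{-2})^L\ge1-e^{-1/L}\ge1/(2L)$. ∎

### D.2 Proof of Theorem 3.2

Take $K=D=2$, $T=1$ and zero inputs. Let $f_k(x,\theta)=\theta e_k$ with scalar $\theta^0=0$. Train by one gradient step, $U_0=\theta^0-g^0$, on $\ell_0(x)=\frac12|x-(1,1)|^2$.

All adjoints equal $-(1,1)$. The plain supernet therefore has $\theta^1_{l,k,j}=\alpha_{l,k}$, and its output after training is
$$x_L=\frac1L\sum_l(\alpha_{l,1}^2,\alpha_{l,2}^2).$$
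With $v=x-(\frac14,\frac14)$, the two validation losses are
$$\ell^+(x)=|v|^2+(v_1+3v_2)^2,\qquad \ell^-(x)=|v|^2+(3v_1+v_2)^2 .$$

Both vanish exactly when $v=0$. Since $\alpha_{l,1}^2+\alpha_{l,2}^2\ge\frac12$, with equality only at $(\frac12,\frac12)$, the uniform mixture is the unique minimizer in both tasks.

An architecture that uses operation 1 in a fraction $\frac12+s$ of its layers outputs $(\frac12+s,\frac12-s)$. Its two scores are
$$J^\pm=\tfrac98\mp4s+6s^2\ge\tfrac{11}{24}.$$
This proves part i. The average of $J^+$ and $J^-$ is at least $9/8$ for every architecture. However, the architecture with $s=\pm\frac12$ has $J^\pm=5/8$. This proves part ii. ∎

For the remark on $\arg\max$ rounding, train the same supernet with rescaled gradients. Its output is $L^{-1}\sum_l\alpha_l$. For the validation loss $(x^{(1)}-\frac23)^2$, the mixture $\alpha_l\equiv(\frac23,\frac13)$ is optimal with score zero. Its layerwise $\arg\max$ has score $1/9$ at every depth.

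## E Proofs of main results in Section 4

### E.1 Proof of Theorem 4.1

If $L\le m$, take all $K^L$ architectures. Otherwise, let $m$ be large and set
$$B=\lceil m/\log^2m\rceil,\qquad n=m^2 .$$
Divide $[L]$ into consecutive blocks $I_1,\dots,I_B$ of size at most $2L/B$. Let $a_{I_b}$ be the part of $a$ in block $b$, and let $N_{b,k}(a)$ count its letters equal to $k$.

Let $W$ be the real span of the functions

$$a\mapsto P\big((N_{b,k}(a))_{b,k}\big)\prod_{b=1}^B\binom{a_{I_b}}{w_b},\qquad \deg P\le m+n,\quad\sum_b|w_b|\le m,$$

where $P$ is a polynomial and $w_1,\dots,w_B$ are words. This space does not depend on the task. Its dimension satisfies

$$d\le(m+n+1)^{BK}(m+1)^BK^m=K^{m+o(m)}. \tag{E.1}$$

**Step I: Embed the score in a holomorphic family.** Fix $a$ and an initialization. Write $\hat\nu_l=\hat\nu^a_l$ and $\sigma_b=\sum_{l\in I_b}\hat\nu_l$. For complex $\lambda,z$, form the network $\nu(\lambda,z)$ as follows: replace every $\hat\nu_l$ by $\lambda\hat\nu_l$, and append to block $b$ one layer with measure $(z-\lambda)\sigma_b$.

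The enlarged blocks satisfy
$$\bar\nu_b=z\sigma_b,\qquad\tau_b\le(2|\lambda|+|z|)\|\sigma_b\|,\qquad\sum_b\|\sigma_b\|^2\le2/B .$$

Let $\mathcal D\subset\mathbb C$ be the open $\delta/2$-neighborhood of $[0,1]$. Put $R=\sqrt{\delta B}/8$, which is at least $2$ for large $m$. For $z\in\mathcal D$, let $z_0$ be the nearest point of $[0,1]$ and use the reference $\nu_b^\circ=z_0\sigma_b$. If $|\lambda|<R$, then $\sum_b\|\bar\nu_b\|\le2$ and
$$\kappa\le\delta/2+(4R)^2\cdot2/B=\delta .$$
By Lemma C.2, the function
$$G(\lambda,z)=\mathbb E\,F(\nu(\lambda,z))$$
is holomorphic and bounded by $\Lambda$ on $\{|\lambda|<R\}\times\mathcal D$. The appended layers vanish at $\lambda=z=1$, so $G(1,1)=J(a)$.

**Step II: Truncate.** Let $\psi$ map the unit disc conformally onto $\mathcal D$, with $\psi(0)=0$ and $\psi'(0)>0$. By symmetry, $\psi$ has real coefficients. The number $q=\psi^{-1}(1)\in(0,1)$ depends only on $\delta$.

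Expand $G(\lambda,\psi(\zeta))=\sum_{i,j}G_{ij}(a)\lambda^i\zeta^j$. Cauchy's estimates give $|G_{ij}(a)|\le\Lambda R^{-i}$. Hence, for large $m$,

$$\Big|J(a)-\sum_{i\le m,\ j\le n}G_{ij}(a)q^j\Big|\le\frac{2\Lambda}{1-q}(R^{-m}+q^n)\le CR^{-m}. \tag{E.2}$$

Since $\psi(0)=0$, each $G_{ij}$ is a linear combination of the Taylor coefficients of $\lambda^iz^{j'}$ in $G$, with $j'\le j$. The weights of this combination do not depend on $a$.

**Step III: Show that the truncation lies in $W$.** Give every layer its own variables. Layer $l$ carries the measure $\lambda_l\hat\nu_l$, and the layer appended to block $b$ carries $\sum_{l\in I_b}y_l\hat\nu_l$. By Lemma C.2 with the zero reference, the expectation of $F$ is holomorphic in these variables near the origin. We recover $G$ by setting $\lambda_l=\lambda$ and $y_l=z-\lambda$.

Consider a monomial $\prod_l\lambda_l^{i_l}y_l^{j_l}$. Its *type* records, for every block:

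- the ordered list of triples $(a_l,i_l,j_l)$ over the layers with $i_l\ge1$;
- the multiset of pairs $(a_l,j_l)$ over the layers with $i_l=0$ and $j_l\ge1$.

The coefficient of the monomial depends only on its type, and not otherwise on $a$. To see this, set all variables absent from the monomial to zero, which does not change the coefficient. The layers with $i_l=0$ can then be deleted from their original positions. They survive only inside the appended layers, which are sums and do not record order. Finally, the measures $\hat\nu_l$ are independent, and the law of each depends only on $a_l$. Two monomials of the same type therefore lead to the same random network in law, up to renaming the variables.

We next count the monomials of a given type. Let $w_b$ be the word formed by the letters of its ordered list in block $b$. The positions of this list can be chosen in $\binom{a_{I_b}}{w_b}$ ways.

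Suppose the letter $k$ occurs $v$ times in $w_b$ and $v'$ times in the multiset. The positions of those $v'$ entries can be chosen in
$$(N_{b,k}-v)(N_{b,k}-v-1)\cdots(N_{b,k}-v-v'+1)$$
ways, divided by a symmetry factor that depends only on the type. The total count is thus $\prod_b\binom{a_{I_b}}{w_b}$ times a polynomial in $(N_{b,k})$ of degree at most $\sum_lj_l$. Moreover, $\sum_b|w_b|\le\sum_li_l$.

The coefficient of $\lambda^iz^j$ in $G$ collects monomials with $\sum_li_l\le i$ and $\sum_lj_l\le i+j$, with weights that depend only on these two sums. For $i\le m$ and $j\le n$, this coefficient belongs to $W$ as a function of $a$. By (E.2), some $\varphi\in W$ satisfies
$$\max_a|J(a)-\varphi(a)|\le CR^{-m}.$$

**Step IV: Choose the design.** Let $\varphi_1,\dots,\varphi_d$ be a basis of $W$. Choose $a^1,\dots,a^d$ to maximize $|\det(\varphi_i(a^j))|$. The maximum is positive. Cramer's rule gives numbers $\beta_i(a)\in[-1,1]$ such that $\varphi(a)=\sum_i\beta_i(a)\varphi(a^i)$ for all $\varphi\in W$. Consequently,
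$$\max_a\Big|J(a)-\sum_i\beta_i(a)J(a^i)\Big|\le C(d+1)R^{-m}.$$

We have $\log R=(\frac12-o(1))\log m$, and $\log d=O(m)$ by (E.1). The right side is therefore at most $m^{-(1/2-o(1))m}$. This is at most $\epsilon$ for a choice of $m=(2+o(1))m_\epsilon$. ∎

### E.2 Proof of Corollary 4.1

By Theorem 3.1(ii), we can choose $L_1=O(1/\epsilon)$ with $L_1\ge L_0$ and the following property. Rounding between depth $L_1$ and any depth $L\ge L_1$, in either direction and at any widths, changes the score by at most $\epsilon/4$.

Take the design of Theorem 4.1 at depth $L_1$, width one and accuracy $\epsilon/8$. It has $d=\epsilon^{-o(1)}$ members. Train each of them
$$N=\Big\lceil \frac{Cd^2\log(2d/\gamma)}{L_1\epsilon^2}\Big\rceil$$
times. By Lemma C.3, all $d$ averages are accurate to $\epsilon/(8d)$ with probability at least $1-\gamma$. The resulting predictor has uniform error at most $\epsilon/4$, so its minimizer $\hat a$ is $\epsilon/2$-optimal at depth $L_1$.

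Rounding an optimal architecture of depth $L$ shows that the optimum at depth $L_1$ exceeds the optimum at depth $L$ by at most $\epsilon/4$. Rounding $\hat a$ to depth $L$ loses at most another $\epsilon/4$. The total cost is $dNL_1\le\epsilon^{-2-o(1)}\log(1/\gamma)$.

For the lower bound, take $D=1$, zero inputs, zero training losses, $f_k(x,\theta)=\theta$, $U_t=\theta^0$ and $\ell_T(x)=x$. Let $\rho_1$ be a law on $\{-1,1\}$ with mean $4\epsilon$ or $-4\epsilon$, and let the other laws be $\delta_0$. These tasks are $4$-regular.

An $\epsilon$-optimal architecture uses operation 1 in at most a quarter of its layers in the first case, and in at least three quarters in the second. The procedure therefore determines the sign of the bias. Each trained unit uses at most one sample from $\rho_1$, and distinguishing these two laws with probability $3/4$ requires $\Omega(\epsilon^{-2})$ samples. ∎

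### E.3 Proof of Theorem 4.2

**Step I: A linear family of tasks.** Let $\mathcal W$ be a set of $d$ words. Take a state space with an orthonormal basis $(e_w)$ indexed by all words up to the maximal length in $\mathcal W$. Let $f_k$ be the linear map $e_w\mapsto e_{wk}$, which sends words of maximal length to zero. Take input $e_\emptyset$, zero training losses and $\ell_T(x)=\langle v,x\rangle$, where $|v|\le1$ and $v$ is supported on $\mathcal W$.

Each $f_k$ has operator norm at most one, so the passes of admissible networks have norm at most $e$. The task is thus $4$-regular. Expanding the product of the layers gives
$$J_v(a)=\sum_{w\in\mathcal W}v_wL^{-|w|}\binom aw .$$

Suppose there are architectures $b^1,\dots,b^d$ for which the matrix $S_{iw}=L^{-|w|}\binom{b^i}w$ satisfies

$$\sigma_{\min}(S)>\epsilon\sqrt d. \tag{E.3}$$

Run the algorithm on $v=0$. If it makes at most $d-2$ queries, there is a unit vector $v$ such that $J_v$ vanishes on all the queries and on the output. The algorithm behaves identically on $0$, $v$ and $-v$. By (E.3), $|J_v(b^i)|>\epsilon$ for some $i$, so the output is not $\epsilon$-optimal for one of $\pm v$. Hence at least $d-1$ queries are needed.

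**Step II: The base $K-1$.** Let $\mathcal W$ consist of the $d=K(K-1)^{r-1}$ words of length $r\le L$ with no two equal neighbors. For $w\in\mathcal W$, obtain $b^w\in[K]^L$ by repeating each letter of $w$ either $\lfloor L/r\rfloor$ or $\lceil L/r\rceil$ times.

An occurrence of $w'\in\mathcal W$ in $b^w$ must take one letter from each of the $r$ runs, so $w'=w$. Hence $S$ is diagonal, with entries at least $(2r)^{-r}$. Condition (E.3) holds for some $r=(1-o(1))m_\epsilon$.

**Step III: The base $\sqrt2$.** Use words over $\{1,2\}$ that start with 1 and have $r+1$ runs, where $4r\le L$. Let $\mathcal W$ consist of the $d=2^r$ such words whose first $r$ runs have length 1 or 2 and whose last run has length 1.

Put $n=\lfloor L/(4r)\rfloor$ and $h=n/L\in[1/(8r),1/4]$. For the architectures, let each of the first $r$ runs have length $n$ or $2n$. The last run then has length at least $L/2$.

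Every occurrence of a word matches run with run. Therefore $S=E\,Q^{\otimes r}$, where $E$ is diagonal with entries at least $1/2$ and
$$Q=\begin{pmatrix}n/L&\binom n2/L^2\\[2pt] 2n/L&\binom{2n}2/L^2\end{pmatrix}.$$
We have $\det Q=h^3$ and $\|Q\|_{\rm op}\le3h$, so $\sigma_{\min}(Q)\ge h^2/3$. It follows that $\sigma_{\min}(S)\ge\frac12(192r^2)^{-r}$. Condition (E.3) holds for some $r=(\frac12-o(1))m_\epsilon$.

In both constructions, the restriction on $r$ follows from $L\ge\log(1/\epsilon)$ for small $\epsilon$. ∎

## F Assumption verification for concrete examples

**Attention.** The head $f(Z,\theta)=W_OW_VZ\operatorname{softmax}(Z^\top W_K^\top W_QZ)$ is real analytic. Each output column is $W_OW_V$ applied to a convex combination of input columns, which gives Assumption 2.

**Feed-forward and convolutional layers.** The map $W_2\sigma(W_1x+b)$ is real analytic and grows at most linearly when $\sigma$ is GELU, SiLU, softplus or tanh. The same holds for average pooling and for the zero operation, which represents a skipped layer.

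**Pre-normalized layers.** The normalization $x\mapsto x/\sqrt{\varepsilon_0+|x|^2}$, with $\varepsilon_0>0$, is bounded and real analytic. Any real analytic block placed after it satisfies both assumptions. This includes SwiGLU and linear attention.

**Optimizers.** SGD with momentum and weight decay makes $U_t$ linear. Adam and AdamW make $U_t$ real analytic when the stabilizing constant is placed inside the square root.
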